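# Unbiased Active Estimation of Binary Classification Models in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Active learning with corrective weights and imputed outcomes gives an unbiased estimating equation for a possibly misspecified binary regression. Lee, Ma and Wang established asymptotic normality of its solution for a fixed number $p$ of covariates. The solution itself is biased, and general bias corrections need more labels than covariates. In this paper, we remove the dimension from the limit theorem. We construct an estimator of any contrast of the full-data fit that is exactly unbiased, root-$n$ consistent and asymptotically normal from $O(n)$ expected labels, however large $p$ is. The condition on the pool is that its weighted hat matrices have bounded absolute row sums. With a pilot fit that is consistent at any rate, the estimator has the first-order term of the fixed-dimensional theory and uses $n(1+o(1))$ labels. We then prove that the row-sum condition is necessary and sufficient for dimension-free root-$n$ estimation of the fitted values.

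## 1 Introduction

Covariates are often recorded for millions of units, while each outcome must be obtained from an expert. Models for such data may have an effect for every patient, hospital or test question, so the parameters can far outnumber the affordable labels. Active learning (AL) chooses the units to label in sequence. We ask whether it can recover one coefficient of such a model without learning the others.

Farquhar *et al.* [2021] removed the selection bias of AL by corrective weights. Lee *et al.* [2024] combined these weights with an imputation model in an actively improved augmented estimating equation (AI-AEE). Their main result, Theorem 2, is asymptotic normality of the solution around the full-data fit, with $p$ fixed. Solving a nonlinear equation introduces a new bias, which grows with $p$. The general corrections reviewed in Section 2.2 reach $p$ somewhat below $n$.

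We instead let the sampling scheme remove this bias. After drawing a unit, the scheme labels units that influence its fitted value, then units that influence those, and so on. The process stops after a bounded expected number of labels. Our contributions are the following.

1. We construct a bounded, exactly unbiased estimate of any full-data fitted value. Its expected label cost does not depend on $p$ or on the pool size. No accurate pilot is needed, and the model may be misspecified.
2. We combine it with the AI-AEE to obtain an unbiased, asymptotically normal estimator with no restriction on $p$. With a consistent pilot, it has the same first-order term as the estimator of Lee *et al.* [2024].
3. We characterize the designs whose fitted values can be estimated at a dimension-free root-$n$ rate. We also show that the constant can be exponential in the row-sum bound, and that nearly uniform sampling is not even consistent.
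4. We verify the condition for partitioned models and for regressions with any number of two-way fixed effects.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 presents the estimator. Section 5 gives the lower bounds and the algorithm, Section 6 the examples, and Section 7 the limitations. All proofs are in Section 8.

## 2 Related Works

### 2.1 Unbiased Active Learning and Inference

Zrnic and Candès [2024] developed prediction-assisted active inference for M-estimators. Later work treats robust and optimized sampling rules [Li *et al.*, 2025; Ma and Candès, 2026], multiwave sampling [Kluger and Bates, 2026] and fixed sample sizes [Skalnes and Oberst, 2026]. Ashouritaklimi *et al.* [2026] and Wu *et al.* [2026] prove martingale limit theorems for pool means under sampling without replacement. These works concern means or parameters of fixed dimension. The linear part of our estimator is of their type.

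Closest in aim is active local learning [Backurs *et al.*, 2020]. It evaluates a nearly optimal Lipschitz predictor at a given point, with a label count independent of the Lipschitz constant. Our target is the exact fit of a regression whose parameters may all be coupled.

### 2.2 Bias Correction in Growing Dimension

For independent observations, Lin *et al.* [2024] show that plug-in Z-estimators can fail when $p^2/n$ does not vanish. They also show that the jackknife works when $p^{3/2}/n\to0$, up to logarithms. Chang and Kuchibhotla [2026] reach $p\log^2(en)=o(n)$ for analytic functionals of a mean. Those results cover dense designs, which ours does not, but they require $p<n$. Proposition 1 shows that uniformly sampled labels cannot give our conclusion, whatever the estimator.

### 2.3 Unbiased Simulation

Our tools have classical sources. Lemma 1 is a Bernoulli factory [Keane and O'Brien, 1994; Nacu and Peres, 2005; Holtz *et al.*, 2011], proved here with a Poisson product estimator as in Beskos *et al.* [2006]. Random walks for linear systems go back to von Neumann and Ulam [Forsythe and Leibler, 1950], and Andoni *et al.* [2019] study sublinear-time solvers. Sampling the error of an approximate solution is an idea of Halton [1962]. Branching processes represent solutions of nonlinear equations [McKean, 1975; Henry-Labordère *et al.*, 2019], under positivity or smallness conditions. Blanchet and Glynn [2015] debias functions of expectations by multilevel randomization.

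The step we add is a reduction of the estimating equation, which need not be contractive, to an equation with small coefficients. These coefficients depend on all the unknown labels, and we show that they can be sampled from boundedly many.

## 3 Problem Setup

Let $X$ be a known $N\times p$ matrix of full column rank with rows $x_k^{\mathrm T}$. The outcomes $y\in\{0,1\}^N$ are fixed and unknown, and all randomness comes from the algorithm. The working model $g(x^{\mathrm T}\beta)$ may be misspecified. The target is the full-data fit $\hat\beta_f$, which solves

$$X^{\mathrm T}\{y-g(X\beta)\}=0. \tag{1}$$

Functions act entrywise, and $\circ$ is the entrywise product. We write $\|\cdot\|$ for the maximum norm of a vector and for the largest absolute row sum of a matrix. Define

$$W(\beta)=\operatorname{diag}\dot g(X\beta),\qquad G(\beta)=X\{X^{\mathrm T}W(\beta)X\}^{-1}X^{\mathrm T},$$

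and $\Sigma_N=X^{\mathrm T}W(\hat\beta_f)X/N$. The weighted hat matrix $G(\hat\beta_f)$ is the derivative of the fitted values $X\hat\beta_f$ with respect to $y$.

A *pilot* is any known vector $\beta_0$ with $g(X\beta_0)\in[0,1]^N$, such as $\beta_0=0$. If it was fitted to earlier labels, we condition on them. Put

$$u=X\beta_0,\quad r=y-g(u),\quad v=X(\hat\beta_f-\beta_0),\quad H=G(\beta_0),$$

$$\phi(z)=g(u+z)-g(u)-\dot g(u)\circ z .$$

## 4 Estimation

### 4.1 Augmented Estimator

Let $n\le N/2$. At step $s\le n$, a unit $I_s$ is drawn from those not yet selected, with probabilities $\pi_s(\cdot)$. The imputation $m_s\in[0,1]^N$ agrees with $y$ on the units already selected. Both $\pi_s$ and $m_s$ may depend arbitrarily on earlier steps. Set

$$\hat\mu_s=\frac{X^{\mathrm T}m_s}{N}+\frac{x_{I_s}\{y_{I_s}-m_s(I_s)\}}{N\pi_s(I_s)},\qquad \hat\mu=\frac1n\sum_{s=1}^nc_s\hat\mu_s,$$

where $c_s=N(N-n)/\{(N-s)(N-s+1)\}$. These constants of Farquhar *et al.* [2021] satisfy $\sum_s c_s=n$ and $c_s\le2$. When the probabilities are positive, $\hat\mu$ is unbiased for $\mu=X^{\mathrm T}y/N$.

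For a fixed imputation model, the AI-AEE is $X^{\mathrm T}g(X\beta)/N=\hat\mu$. For fixed $p$, the error of its solution has first-order term $\Sigma_N^{-1}(\hat\mu-\mu)$. Theorem 2 of Lee *et al.* [2024] normalizes this error by

$$V_{ai}=\Sigma_N^{-1}\Big\{\frac1n\sum_{s}c_s^2\operatorname{Cov}_{s-1}(\hat\mu_s)\Big\}\Sigma_N^{-1},$$

where the subscript denotes conditioning on earlier steps. They fit the imputation to all $n$ labels and assume that it converges uniformly. We fit it to past labels only, as Wu *et al.* [2026] do.

### 4.2 Proposed Estimator

**Assumption 1.** *The link satisfies $\dot g>0$, and its derivatives of orders one to five are bounded and continuous.*

**Assumption 2.** *For each $t\in[0,1]$, equation (1) with $y$ replaced by $g(u)+tr$ has a solution $\beta(t)$. Moreover, $\|G(\beta(t))\|\le L$ for a known $L\ge1$.*

Assumption 1 holds for the logistic, probit and complementary log-log links. Assumption 2 bounds a Lebesgue constant, a type of condition familiar from spline regression [Huang, 2003]. It also has a sampling interpretation. By the Cauchy–Schwarz inequality,

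$$\min_\pi\sum_lG_{kl}^2/\pi(l)=\Big(\sum_l|G_{kl}|\Big)^2 .$$

So the assumption says that, for residuals of unit size, each fitted value has bounded first-order variance under its own best sampling probabilities. Section 6 gives sufficient conditions in terms of the design.

**Theorem 1.** *(a) Under Assumptions 1 and 2, there are a constant $C=C(L,g)$ and a randomized procedure, depending only on $X,\beta_0,g,L$, with the following property. Given $k$, it reads at most $C$ labels in expectation and returns $Z_k$ with*

$$\mathbf E Z_k=x_k^{\mathrm T}(\hat\beta_f-\beta_0),\qquad |Z_k|\le C .$$

*(b) There are $c_g,C_g>0$, depending only on $g$, such that Assumption 2 may be replaced by $\|H\|\le L$ and $\|v\|\le c_g/L$, with $L\ge1$. In that case $|Z_k|\le C_g/L$ and the expected number of labels is at most $C_gL^4$.*

In case (b), averaging independent runs gives variance $O(L^2/n)$ from $n\ge C_gL^4$ expected labels.

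Now fix a contrast $\theta=a^{\mathrm T}\hat\beta_f$ with $a\neq0$. Let $b=X\{X^{\mathrm T}W(\beta_0)X\}^{-1}a$, and scale $a$ so that $\sum_k|b_k|=1$. Since $b^{\mathrm T}W(\beta_0)X=a^{\mathrm T}$ and $b^{\mathrm T}\{y-g(u+v)\}=0$,

$$\theta=a^{\mathrm T}\beta_0-b^{\mathrm T}g(u)+b^{\mathrm T}y-b^{\mathrm T}\phi(v). \tag{2}$$

We estimate $b^{\mathrm T}y$ as in Section 4.1, by

$$\bar\ell=\frac1n\sum_sc_s\ell_s,\qquad \ell_s=b^{\mathrm T}m_s+\frac{b_{I_s}\{y_{I_s}-m_s(I_s)\}}{\pi_s(I_s)} .$$

For the last term of (2), choose $\eta\in[n^{-1/10},1]$ and generate a variable $U$ as follows.

1. Draw $k$ with probability $|b_k|$, and draw $\xi\in[0,1]$ with density $2(1-\xi)$.
2. Let $\bar Z$ and $\bar Z'$ be independent averages of $\lceil\eta^{-2}\rceil$ copies of $Z_k$.
3. From further copies of $Z_k$, use Lemma 1 of Section 8 to produce a bounded $Y$ with mean $\ddot g(u_k+\xi v_k)$.
4. Set $U=\frac12\operatorname{sign}(b_k)\,Y\bar Z\bar Z'$.

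Let $\bar U$ be the average of $n'=\lceil n\eta^3\rceil$ copies of $U$, independent of each other and of the $n$ sampling steps. The proposed estimator is

$$\tilde\theta=a^{\mathrm T}\beta_0-b^{\mathrm T}g(u)+\bar\ell-\bar U. \tag{3}$$

We measure the error of the pilot by $\Delta=(\sum_k|b_k|v_k^4)^{1/4}$.

**Assumption 3.** *For a fixed $\lambda\in(0,1]$, we have $\pi_s(k)\ge\lambda|b_k|$ for all unselected $k$. Also, $\Delta\le L\eta$.*

The first condition can be enforced by mixing. The second always holds for $\eta=1$, because Assumption 2 implies $\|v\|\le L$. Define

$$\sigma_n^2=\frac1n\sum_sc_s^2\operatorname{Var}_{s-1}(\ell_s),\qquad \tau_n^2=\frac n{n'}\operatorname{Var}U,$$

$$\hat s_n^2=\frac1n\sum_sc_s^2(\ell_s-\bar\ell)^2+\frac n{n'^2}\sum_{i=1}^{n'}(U_i-\bar U)^2 .$$

**Theorem 2.** *Let Assumptions 1–3 hold. The constants $C$ below depend only on $L,g,\lambda$.*

*(a) The estimator reads at most $n(1+C\eta)$ labels in expectation, and*

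$$\mathbf E\tilde\theta=\theta,\qquad n\operatorname{Var}\tilde\theta=\mathbf E\sigma_n^2+\tau_n^2,\qquad \sigma_n^2\le C,\quad\tau_n^2\le C\eta .$$

*(b) Let $n\to\infty$ with $L,g,\lambda$ fixed, while $N$, $p$ and the data vary arbitrarily. Suppose that $\sigma_n^2-\mathbf E\sigma_n^2\to0$ in probability and $\liminf n\operatorname{Var}\tilde\theta>0$. Then*

$$\sqrt n\,(\tilde\theta-\theta)/\hat s_n\longrightarrow N(0,1)\quad\text{in distribution.}$$

*(c) Suppose in addition to Assumptions 1–3 that $\pi_s(k)\ge\lambda/N$ for unselected $k$ and $\|b\|\le1/(\lambda N)$. Then*

$$n\,\mathbf E\{\tilde\theta-\theta-a^{\mathrm T}\Sigma_N^{-1}(\hat\mu-\mu)\}^2\le C\eta .$$

The hypotheses of (b) are the usual variance conditions of a martingale limit theorem. They place no restriction on $p$.

**Remark 1.** If $\Delta\to0$ at any rate, we may let $\eta\to0$ slowly. By (c), $\tilde\theta$ then has the first-order term whose variance is described by $V_{ai}$, and it uses $n(1+o(1))$ expected labels. Comparisons of imputations and sampling probabilities through $V_{ai}$ therefore remain valid when $p$ is much larger than $n$. Unbiasedness and the label bound do not use the condition $\Delta\le L\eta$.

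## 5 Limits of Subsampling and Algorithm

### 5.1 Limits of Subsampling

In this subsection $g$ is logistic. Given a design $X$, form a pool by repeating each row $R$ times. The fit depends on the labels only through the fractions $q_k$ of ones among the copies of row $k$, and we denote it by $\beta[q]$. For $\alpha\in(0,1/2)$, call a labeling *$\alpha$-mixed* if $q\in[\alpha,1-\alpha]^N$. Put

$$L_\alpha(X)=\max_{q\in[\alpha,1-\alpha]^N}\|G(\beta[q])\| .$$

Let $n_\alpha(X,\epsilon)$ be the least $n$ with the following property. For every $R$ and $k$, some adaptive randomized algorithm reads at most $n$ labels and, for every $\alpha$-mixed labeling, estimates $x_k^{\mathrm T}\hat\beta_f$ within $\epsilon$ with probability at least $2/3$. The best constant in a root-$n$ guarantee is

$$\Gamma_\alpha(X)=\sup_{0<\epsilon\le1}\epsilon^2\,n_\alpha(X,\epsilon).$$

**Theorem 3.** *(a) Every design satisfies $\Gamma_\alpha(X)\ge\alpha(1-\alpha)L_\alpha(X)^2/72$. If $L_\alpha(X)\le L$, then $\Gamma_\alpha(X)\le C(L)$. Hence, for any family $\mathcal X$ of designs of any sizes,*

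$$\sup_{X\in\mathcal X}\Gamma_\alpha(X)<\infty\iff\sup_{X\in\mathcal X}L_\alpha(X)<\infty .$$

*(b) For every integer $d\ge1$ there is a design with $L_{5/12}(X)\le200d$ and $\Gamma_{5/12}(X)\ge\frac13(7/3)^d$.*

Thus bounded first-order variances are both necessary and sufficient for a dimension-free rate. By (b), the constant in Theorem 1(a) must grow at least exponentially in $L$. Theorem 1(b) shows that a good pilot removes this growth.

The next result shows that the selection of related units is essential.

**Proposition 1.** *Let the covariates be the indicators of $p$ groups, each of size $R\ge p$, so that $L_{1/5}=25/4$. Let $\theta$ be the average of the $p$ coefficients. Fix $A\ge1$ and $\delta\in(0,1)$, and suppose that $n\le p^{1-\delta}$ and $\pi_s(k)\le A/N$ for all $s,k$. There is $c=c(\delta)>0$ such that, for large $p$, every estimator errs by at least $c$ with probability at least $2/5$ on some $1/5$-mixed labeling.*

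### 5.2 Branching Algorithm

The procedure of Theorem 1 has an approximate stage and an exact stage. Along the path in Assumption 2, $v(t)=X\{\beta(t)-\beta_0\}$ and $G(t)=G(\beta(t))$ satisfy

$$v'=Gr,\qquad G'=-G\operatorname{diag}\{\ddot g(u+v)\circ Gr\}\,G,\qquad (v(0),G(0))=(0,H). \tag{4}$$

Let $(\tilde v,\tilde G)$ be an Euler approximation to (4) at $t=1$, with a small constant error. It is a deterministic function of all $N$ labels. We never compute it and only draw unbiased samples of it.

With $D(z)=\operatorname{diag}\{\dot g(u+z)-\dot g(u)\}$ and $M=I-\tilde GD(\tilde v)$, define

$$f=-M\{\tilde v+H\phi(\tilde v)-Hr\},\quad T=I-M\{I+HD(\tilde v)\},\quad S=-MH. \tag{5}$$

We show in Section 8 that the remaining error $e=v-\tilde v$ solves

$$e=f+Te+S\rho(e),\qquad \rho(e)_l=e_l^2\int_0^1(1-\xi)\,\ddot g(u_l+\tilde v_l+\xi e_l)\,d\xi. \tag{6}$$

Because $f$ and $T$ are small, (6) unfolds into a branching process that dies out. Algorithm 1 describes it. Narrowed samples and row draws are defined in Section 8.1, and every call uses fresh randomness.

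> **Algorithm 1: Unbiased sampling of a fitted value**
>
> The routine $\mathcal E(k)$ takes one of four branches.
>
> 1. With probability $1/2$, return twice a narrowed sample of $f_k$.
> 2. With probability $1/4$, draw $(Z,l)$ from row $k$ of $T$ and return $4Z\,\mathcal E(l)$.
> 3. With probability $1/20$, draw $(Z,l)$ from row $k$ of $S$, and draw $\xi$ with density $2(1-\xi)$. Obtain $Y$ by applying Lemma 1, with $h=\ddot g(u_l+\cdot)$, to copies of $V_l+\xi\mathcal E(l)$. Here $V_l$ is a narrowed sample of $\tilde v_l$. Return $10ZY$ times the product of two further calls of $\mathcal E(l)$.
> 4. Otherwise return $0$.
>
> The output is $Z_k=V_k+\mathcal E(k)$.

## 6 Examples

For $K\ge1$, let $\Lambda_K(X)$ be the supremum of $\|X(X^{\mathrm T}WX)^{-1}X^{\mathrm T}\|$ over diagonal $W$ with entries in $[1/K,K]$. This quantity involves no labels.

**Proposition 2.** *Let Assumption 1 hold, and let $\|X\hat\beta_f\|$ and $\|X\beta_0\|$ be at most a known $B_0$. The link can be altered outside $[-B_0,B_0]$, leaving $\hat\beta_f$ and $\Sigma_N$ unchanged, so that Assumptions 1 and 2 hold with $L=\Lambda_K(X)$ and $K=K(g,B_0)$. Moreover:*

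*(i) Suppose that the pool is partitioned into cells with separate coefficients. If every least squares leverage in a cell of size $N_j$ is at most $\kappa/N_j$, then $\Lambda_K(X)\le K\sqrt\kappa$.*

*(ii) If the pool is a complete two-way table and $X$ spans the row and column effects, then $\Lambda_K(X)\le3K^3$.*

*(iii) Let $X=(X_1,X_2)$, where $X_2$ has $d$ columns with entries in $[-1,1]$. Let $\Pi_1$ be the orthogonal projection onto the columns of $X_1$. If $X_2^{\mathrm T}(I-\Pi_1)X_2\succeq(N/\kappa)I$, then*

$$\Lambda_K(X)\le\Lambda_K(X_1)+dK\kappa\{1+K\Lambda_K(X_1)\}^2 .$$

*For a coefficient of $X_2$, the vector $b$ before scaling has $\|b\|\le C/N$ and $1/C\le\sum_k|b_k|\le C$. Here $C$ depends only on $d,K,\kappa,\Lambda_K(X_1)$.*

Part (i) with one cell covers fixed $p$ with bounded covariates and a nondegenerate $\Sigma_N$. With many cells, it covers group effects and piecewise polynomial models with any number of pieces.

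Parts (ii) and (iii) cover a misspecified logistic regression with a few covariates and effects for every respondent and every question. Theorem 2 gives an unbiased estimate of a slope and a confidence interval of length $O_p(n^{-1/2})$. This holds even if almost no respondent or question ever receives a label.

## 7 Conclusion and Limitations

We extended the limit theorem for the AI-AEE from fixed to arbitrary dimension and made the estimator itself unbiased. We also identified the designs whose fitted values admit a dimension-free root-$n$ rate.

Several limitations remain. The constant in Theorem 1(a) is very large, and we have not matched it to the exponential lower bound. Without a consistent pilot, we obtain the root-$n$ rate but not the variance $V_{ai}$. The number of labels is random, a valid $L$ must be supplied, and the link must be smoother than in Lee *et al.* [2024]. Our bounds count labels only, and the computation uses all the covariates. Finally, Theorem 3 concerns all fitted values. A particular contrast may be easier, and characterizing such contrasts is open.

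## 8 Supplementary Material

### 8.1 Simulation Lemmas

For $h\in C^3[-2\gamma,2\gamma]$, put $|h|_\gamma=\max_{0\le j\le3}\gamma^j\sup|h^{(j)}|$.

**Lemma 1.** *There is an absolute constant $C_0\ge1$ with the following property. Let $|Z|\le B$ and $|\mathbf EZ|\le\gamma$, with $B$ and $\gamma$ known. From independent copies of $Z$ one can produce $Y$ with*

$$\mathbf EY=h(\mathbf EZ),\qquad |Y|\le C_0|h|_\gamma .$$

*The number of copies is drawn in advance and has mean at most $B^2/\gamma^2+2$. The bound on $|Y|$ holds whenever the copies used lie in $[-B,B]$.*

*Proof.* Rescale so that $\gamma=1$, and assume $h\not\equiv0$. Multiply $h$ by a fixed smooth cutoff that equals one on $[-1,1]$ and is supported in $(-2,2)$. The Fourier series on $[-\pi,\pi]$ gives $h(z)=\sum_jh_je^{\mathrm ijz}$ for $|z|\le1$. By the Cauchy–Schwarz inequality and Parseval's identity,

$$\sum_j(1+j^2)|h_j|\le A:=C|h|_1$$

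for an absolute $C$.

Draw $j$ with probability $|h_j|/A$, and return zero with the remaining probability. Given $j$, put $\omega=1+j^2B^2$ and $\omega'=(\omega^2+j^2B^2)^{1/2}\le\omega+1/2$. Draw $\nu\sim\text{Poisson}(\omega')$ and use $\nu$ copies of $Z$ to form

$$F=e^{\omega'-\omega}\prod_{t=1}^\nu\frac{\omega+\mathrm ijZ^{(t)}}{\omega'} .$$

Each factor has modulus at most one, so $|F|\le e^{1/2}$. The Poisson generating function gives $\mathbf E(F\mid j)=e^{\mathrm ij\mathbf EZ}$. Return $Y=A\operatorname{Re}(Fh_j/|h_j|)$. The mean number of copies is at most $\sum_j|h_j|(j^2B^2+3/2)/A\le B^2+2$. ∎

Taking $h(z)=z$ preserves the mean and reduces the bound to $2C_0\gamma$. We call this *narrowing* at level $\gamma$.

Fix $X,\beta_0,g,L$, and let $y$ range over the label vectors satisfying Assumption 2. A vector or array $f(y)$ is *accessible* if each entry has an unbiased sampler whose absolute value and expected label cost are at most known constants. A matrix $T(y)$ is *accessible* if $T_{kl}=P_{kl}f_{kl}$, where $P$ is a stochastic matrix not depending on $y$ and $(f_{kl})$ is an accessible array. In the next two lemmas, the constants of the output depend only on those of the inputs, and never on $N$ or $p$.

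**Lemma 2.** *The vector $r$ is accessible, as is any known matrix of bounded norm. Let $f,f'$ be accessible vectors and $T,T'$ accessible matrices. Then their constant multiples and*

$$f+f',\quad f\circ f',\quad \operatorname{diag}f,\quad Tf,\quad T+T',\quad TT'$$

*are accessible. So is $(h_k(f_k))_k$, if the $h_k$ are known and their derivatives of orders zero to three are bounded on bounded intervals, uniformly in $k$.*

*Proof.* An entry of $r$ costs one label. For a known matrix, obtain $P$ by normalizing the absolute values in each row, choosing any probability vector for a zero row. For sums and entrywise products of vectors, use independent samples. For $\operatorname{diag}f$, take $P=I$. For $h_k(f_k)$, apply Lemma 1 with $\gamma=B$.

Write $T_{kl}=P_{kl}f_{kl}$ and $T'_{kl}=P'_{kl}f'_{kl}$. For $(Tf)_k$, draw $l$ from row $k$ of $P$ and multiply independent samples of $f_{kl}$ and $f_l$. For $T+T'$, use the stochastic matrix $(P+P')/2$. The new array is then a known combination of $f_{kl}$ and $f'_{kl}$ with coefficients in $[0,2]$.

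For $TT'$, use the stochastic matrix $PP'$. To sample entry $(k,l)$ of the new array, draw $j$ with probability $P_{kj}P'_{jl}/(PP')_{kl}$ and multiply independent samples of $f_{kj}$ and $f'_{jl}$. Array entries at which the stochastic matrix vanishes are set to zero. ∎

The bounds produced by Lemma 2 ignore cancellation and can be much larger than the true norm. The next lemma recovers the true norm.

**Lemma 3 (row draws).** *Let $T$ be accessible, with $\|T(y)\|\le\gamma$ for all admissible $y$. Given $k$, one can draw a pair $(Z,l)$ such that*

$$|Z|\le6C_0\gamma,\qquad \mathbf E[Z\,1\{l=j\}]=T_{kj}\quad\text{for all }j.$$

*The expected label cost is bounded in terms of $\gamma$ and the constants of $T$.*

*Proof.* Let $B$ bound the samples of $f_{kl}$. In one trial, draw $l$ from row $k$ of $P$ and let $F$ be the average of $\lceil B^2/\gamma^2\rceil$ samples of $f_{kl}$. Then $\mathbf E[F1\{l=j\}]=T_{kj}$. Given $l$, the standard deviation of $F$ is at most $\gamma$, so

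$$\mathbf E|F|\le\sum_jP_{kj}(|f_{kj}|+\gamma)\le2\gamma .$$

Thus $\zeta=\mathbf E|F|+\gamma$ lies in $[\gamma,3\gamma]$.

Repeat trials, accepting each with probability $(|F|+\gamma)/(B+\gamma)$. The mean number of trials until acceptance is at most $1+B/\gamma$, and Wald's identity bounds the cost. The accepted pair satisfies

$$\mathbf E\Big[\frac F{|F|+\gamma}1\{l=j\}\Big]=\frac{T_{kj}}\zeta .$$

From independent new trials, narrow $|F|+\gamma$ at level $3\gamma$. This gives $Z'$ with mean $\zeta$ and $|Z'|\le6C_0\gamma$. Return the accepted $l$ and $Z=Z'F/(|F|+\gamma)$, using the accepted $F$. ∎

### 8.2 Proof of Theorem 1

**Step 1: the approximation.** Since $\dot g>0$ and $X$ has full rank, $\beta(t)$ is unique. It is differentiable by the implicit function theorem. Differentiating its equation and the definition of $G$ gives (4). As $\|r\|\le1$, we have $\|v(t)\|\le L$. Write $G=G(1)$, and note that $v=v(1)$.

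The matrix norm is submultiplicative, and $\|\operatorname{diag}z\|=\|z\|$. The right side of (4) is therefore bounded and Lipschitz on the set where both arguments have norm at most $L+1$, with constants depending only on $L$ and $g$. The usual error bound for Euler's method holds in any normed space. For each $\delta\in(0,1]$, a number of steps depending only on $L,g,\delta$ thus gives

$$\|\tilde v-v\|\le\delta,\qquad\|\tilde G-G\|\le\delta .$$

Each step uses a fixed number of the operations in Lemma 2. Hence $\tilde v$, $\tilde G$ and the quantities $f,T,S$ in (5) are accessible, with constants depending only on $L,g,\delta$.

**Step 2: the equation for the error.** Since $v$ lies in the column space of $X$, we have $HW(\beta_0)v=v$. By (1), $H\{g(u+v)-g(u)\}=Hr$. Together these give

$$v+H\phi(v)-Hr=0. \tag{7}$$

The resolvent identity gives $H-G=GD(v)H$, and therefore

$$\{I-GD(v)\}\{I+HD(v)\}=I. \tag{8}$$

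By (7) and (8), $f$ and $T$ would vanish if $(\tilde v,\tilde G)$ were $(v,G)$. Both are Lipschitz functions of $(\tilde v,\tilde G)$ on the bounded set above. So there is $C_1=C_1(L,g)\ge1$, independent of $\delta$, with

$$\|f\|\le C_1\delta,\qquad\|T\|\le C_1\delta,\qquad\|S\|\le C_1. \tag{9}$$

Taylor's formula gives $\phi(\tilde v+e)=\phi(\tilde v)+D(\tilde v)e+\rho(e)$. Substitute this into (7), multiply by $-M$ and add $e$ to both sides. This proves (6).

**Step 3: the parameters.** In Algorithm 1, narrow $f$ and draw rows of $T$ and $S$ at the levels in (9). Narrow $\tilde v$ at level $L+1$. In branch 3, apply Lemma 1 with $B=\gamma=2C_0(L+1)+1$. It uses at most three copies on average.

Whenever the recursive values lie in $[-1,1]$, we have $|Y|\le C_2$ for a constant $C_2=C_2(L,g)$ that does not depend on $\delta$. Take $C_2\ge\max(1,\sup|\ddot g|)$, and choose

$$\varrho=\frac1{60C_0C_1C_2},\qquad\delta=\frac{\varrho}{24C_0C_1}.$$

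All constants now depend only on $L$ and $g$.

**Step 4: cost and boundedness.** A call fixes the number and arguments of its recursive calls before it sees any of their values. The mean number is at most $1/4+(3+2)/20=1/2$. The expected number of calls at depth $j$ is thus at most $2^{-j}$. The tree of calls is almost surely finite, with mean size at most two.

Each call reads a bounded expected number of labels outside its recursive calls, whatever its argument. The total expected cost is therefore bounded.

Suppose that the recursive values of a call are at most $\varrho$ in absolute value. Its first three branches then return values bounded by

$$4C_0C_1\delta,\qquad24C_0C_1\delta\varrho,\qquad60C_0C_1C_2\varrho^2,$$

respectively. Each is at most $\varrho$. Induction from the leaves gives $|\mathcal E(k)|\le\varrho$.

**Step 5: unbiasedness.** Let $\bar e_k=\mathbf E\,\mathcal E(k)$. By independence and Lemmas 1 and 3, the three branches contribute $f_k$, $(T\bar e)_k$ and $(S\rho(\bar e))_k$ to this mean. So $\bar e$ solves (6), and $\|\bar e\|\le\varrho$. The vector $e$ also solves (6), and $\|e\|\le\delta\le\varrho$.

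The derivative of $\rho(z)_l$ in $z_l$ is $\dot g(u_l+\tilde v_l+z_l)-\dot g(u_l+\tilde v_l)$. On the ball of radius $\varrho$, the right side of (6) therefore has Lipschitz constant at most $C_1\delta+C_1C_2\varrho<1$. Hence $\bar e=e$, and $\mathbf EZ_k=\tilde v_k+e_k=v_k$. This proves (a).

**Part (b).** Take $\tilde v=0$ and $V_l=0$. Then $M=I$, $f=Hr$, $T=0$ and $S=-H$, and (6) follows from (7) as before. Put $\delta=c_g/L$. By (7), $\|f\|\le\delta+L\delta^2\sup|\ddot g|\le2\delta$ if $c_g$ is small.

One label gives a sample of $f_k$ bounded by $L$. Narrowing it at level $2\delta$ costs at most $L^2/(4\delta^2)+2$ labels on average. Row draws from $S$ need no labels and can be made with $|Z|\le L$. Let branch 2 return zero. In branch 3, take $B=\gamma=1$, so that $C_2$ depends only on $g$.

Put $\varrho=8C_0\delta$, and take $c_g$ so small that $10LC_2\varrho\le1$. Branches 1 and 3 then return values bounded by $\varrho$, and the Lipschitz constant in Step 5 is at most $LC_2\varrho<1$. Steps 4 and 5 give the claim. ∎

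### 8.3 Proof of Theorem 2

(a) Given the earlier steps, $\ell_s$ has mean $b^{\mathrm T}y$, and $|\ell_s-b^{\mathrm T}y|\le1+1/\lambda$. Thus $\bar\ell$ is unbiased, $n\operatorname{Var}\bar\ell=\mathbf E\sigma_n^2$, and $\sigma_n^2\le C$.

By Theorem 1 and Taylor's formula, $\mathbf E(U\mid k)=\operatorname{sign}(b_k)\phi(v)_k$. Hence $\mathbf EU=b^{\mathrm T}\phi(v)$, and (2) gives $\mathbf E\tilde\theta=\theta$. Also $|U|\le C$, and

$$\mathbf EU^2\le C\sum_k|b_k|(v_k^2+C\eta^2)^2\le C(\Delta^4+\eta^4)\le C\eta^4 .$$

It follows that $\tau_n^2\le C\eta$, and independence gives the variance formula. One copy of $U$ costs at most $C\eta^{-2}$ labels on average, and $n'\le2n\eta^3$. This gives the label bound.

(b) We use the following form of the martingale central limit theorem [Hall and Heyde, 1980, Section 3.2]. If the differences are bounded by constants tending to zero, and their conditional variances sum to $1+o_p(1)$, then their sum converges in distribution to $N(0,1)$.

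The variable $\sqrt n(\tilde\theta-\theta)$ is a sum of $n+n'$ martingale differences. The first $n$ are bounded by $Cn^{-1/2}$, and the others by $C\sqrt n/n'\le Cn^{-1/5}$. Their conditional variances sum to $\sigma_n^2+\tau_n^2=n\operatorname{Var}\tilde\theta+o_p(1)$. It remains to show that $\hat s_n^2=\sigma_n^2+\tau_n^2+o_p(1)$.

The difference $n^{-1}\sum_sc_s^2(\ell_s-b^{\mathrm T}y)^2-\sigma_n^2$ is an average of bounded martingale differences, so it is $O_p(n^{-1/2})$. Replacing $b^{\mathrm T}y$ by $\bar\ell$ changes it by $O_p(n^{-1/2})$. The empirical variance of the bounded $U_i$ has error $O_p(n'^{-1/2})$, and $n\,n'^{-3/2}\le n^{-1/20}$. Slutsky's lemma completes the proof.

(c) Let $b^*=X\{X^{\mathrm T}W(\hat\beta_f)X\}^{-1}a$. The term $a^{\mathrm T}\Sigma_N^{-1}(\hat\mu-\mu)$ equals $\bar\ell-b^{\mathrm T}y$ with $b^*$ in place of $b$. The resolvent identity gives $b-b^*=GD(v)b$. Since $G$ is symmetric, its spectral norm is at most $\|G\|\le L$.

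The difference of the two linear terms is a sum of martingale differences. Its variance is at most

$$\frac{4N}{\lambda n}\sum_k(b_k-b_k^*)^2\le\frac{CN}n\sum_kb_k^2v_k^2\le\frac Cn\sum_k|b_k|v_k^2\le\frac{C\Delta^2}n\le\frac{C\eta}{n} .$$

Adding $\operatorname{Var}\bar U\le C\eta/n$ proves the claim. ∎

### 8.4 Proof of Theorem 3

For $q\in(0,1)^N$, the logistic loss is strictly convex and coercive. Hence $\beta[q]$ exists, and the derivative of $X\beta[q]$ in $q$ is $G(\beta[q])$.

**(a), upper bound.** Take $\beta_0=0$. Along the path of Assumption 2, the row averages are $(1-t)/2+tq_k\in[\alpha,1-\alpha]$. Repeating every row $R$ times leaves $\|G\|$ unchanged, so Theorem 1 applies.

By Chebyshev's inequality, the average of $\lceil6C^2/\epsilon^2\rceil$ runs has error at most $\epsilon$ with probability at least $5/6$. Abort if the label count would exceed six times the bound on its mean. By Markov's inequality, this has probability at most $1/6$.

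**(a), lower bound.** Fix $q$ in the interior of the cube. Let row $k$ of $G=G(\beta[q])$ have the largest absolute sum, $\ell=\|G\|$. Put $q_l^\pm=q_l\pm\delta\operatorname{sign}(G_{kl})$ and $\epsilon=\delta\ell/2$. For small $\delta$, both vectors are interior, and their $k$th fitted values differ by $2\delta\ell+o(\delta)>3\epsilon$.

Draw all labels independently with means $q^+$, or with means $q^-$. As $R\to\infty$, the observed fractions converge to these means. An algorithm with accuracy $\epsilon$ therefore identifies either case with probability at least $2/3-o(1)$. The two laws of its transcript have total variation distance at least $1/3-o(1)$.

Each new label adds at most $4\delta^2/\{\alpha(1-\alpha)\}$ to their Kullback–Leibler divergence, however the unit is chosen. Pinsker's inequality gives

$$\frac19\le\frac{2n\delta^2}{\alpha(1-\alpha)},\qquad\text{that is,}\qquad\epsilon^2n\ge\frac{\alpha(1-\alpha)\ell^2}{72}.$$

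Take the supremum over $q$.

**(b).** We use the following result of Jayram *et al.* [2003]. A randomized algorithm that computes the recursive majority-of-three function of height $d$, with error probability at most $\delta$ on every input, must query at least $(1-2\delta)(7/3)^d$ leaves in the worst case.

Give a parameter $\beta_j$ to each node of a complete ternary tree of height $d$. Let $\mathbf e_j$ be the coordinate vectors, $A=12d$, and $Q$ a large integer. The design has these rows:

- for each leaf $j$, $Q^{d+1}$ copies of $\mathbf e_j/A$;
- for each node $j$ of height $h\ge1$ and each child $c$, $Q^{d+1-h}$ copies of $\mathbf e_j-\mathbf e_c$;
- one copy of $\mathbf e_{\rm root}$.

Let $\bar q$ collect the averages of $q$ over identical rows. It ranges over a compact cube whose dimension does not depend on $Q$. Identical rows give identical columns of $G$, so $\|G\|$ equals the norm of the derivative of the fitted values in $\bar q$.

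Divide the equation for a node of height $h$ by $Q^{d+1-h}$. Up to $1/Q$ times a fixed smooth function of $(\beta,\bar q)$, the equations become

$$g(\beta_j/A)=\bar q_j\ \text{ at leaves},\qquad\sum_cg(\beta_j-\beta_c)=\sum_c\bar q_{jc}\ \text{ elsewhere}. \tag{10}$$

System (10) has a unique solution, and its Jacobian is triangular with positive diagonal. By the implicit function theorem and compactness, the fit and its derivative in $\bar q$ converge uniformly to those of (10) as $Q\to\infty$. It is thus enough to study (10).

Let $z$ be the median of the three child values of $j$. The right side of the equation at $j$ lies in $[5/4,7/4]$. The left side lies between $2g(\beta_j-z)$ and $1+2g(\beta_j-z)$. Hence $g(\beta_j-z)\in[1/8,7/8]$, which gives

$$|\beta_j-z|\le\log7<2,\qquad\sum_c\dot g(\beta_j-\beta_c)\ge7/64. \tag{11}$$

Differentiate (10). The gradient $\nabla\beta_j$ is a convex combination of the $\nabla\beta_c$, plus a vector of $\ell_1$ norm at most $3\cdot64/7<28$. At a leaf, $\|\nabla\beta_j\|_1\le5A$. So all these gradients have norm at most $88d$, and those of the fitted values have norm at most $176d$. For large $Q$, we get $L_{5/12}(X)\le200d$.

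Now take $R=12$ and encode a sign at each leaf. The rows of that leaf get fraction $7/12$ or $5/12$ according to the sign. All other rows get $1/2$. Use a fixed arrangement of labels for each fraction, so that reading a label requires at most one leaf query.

In (10), the leaf values are $\pm A\log(7/5)$, which exceed $4d$ in absolute value. The median is 1-Lipschitz in the maximum norm, so by (11) the root is within $2d$ of their recursive median. For large $Q$, the fitted value $\beta_{\rm root}$ therefore exceeds one in absolute value and has the sign of the recursive majority. An estimate with error at most one reveals that sign. Hence $n_{5/12}(X,1)\ge\frac13(7/3)^d$. ∎

### 8.5 Proof of Proposition 1

We use moment matching, a standard device in functional estimation [Wu and Yang, 2016]. Fix an integer $d>1/\delta$. Let $\nu_0$ and $\nu_1$ put mass $2^{1-d}\binom di$ at $1/2+i/(4d)$, for even and odd $i\in\{0,\dots,d\}$, respectively.

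The difference between their integrals of a function is a multiple of its $d$th finite difference. Their moments therefore agree up to order $d-1$. Their means of the logit differ, by $3c>0$ say, because its $d$th derivative is positive on $(1/2,1)$.

Draw the group probabilities independently from $\nu_i$, and then draw the labels independently. Since $R\ge p$, Hoeffding's inequality shows that all observed fractions are uniformly close to these probabilities. So the labeling is $1/5$-mixed with probability tending to one, and $\theta$ converges in probability to the $\nu_i$-mean of the logit.

A transcript that visits every group fewer than $d$ times has the same probability under both priors. At each step, a given group is selected with conditional probability at most $A/p$. The probability that some group is visited $d$ times is thus at most $p(An/p)^d\to0$.

The total variation distance between the transcript laws tends to zero. Under one of the priors, the error is then at least $c$ with probability at least $1/2-o(1)$. Averaging over labelings gives the claim. ∎

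### 8.6 Proof of Proposition 2

Let $\chi$ be a smooth, compactly supported function with values in $[0,1]$ that equals one on $[-B_0,B_0]$. Keep $g(0)$ and replace $\dot g$ by $\chi\dot g+1-\chi$. The new derivative lies in $[1/K,K]$ for some $K$, and Assumption 1 still holds. Each equation on the path is now the gradient equation of a strongly convex function. It has a solution, and $\|G(\beta(t))\|\le\Lambda_K(X)$.

Below, $G=X(X^{\mathrm T}WX)^{-1}X^{\mathrm T}$ for a diagonal $W$ with entries in $[1/K,K]$.

(i) Let $\Pi$ be the orthogonal projection onto the columns of $X$. Then $G=\Pi G$, and $G$ has spectral norm at most $K$. Row $k$ of $G$ therefore has Euclidean norm at most $K\Pi_{kk}^{1/2}$. It is supported on the cell of $k$, so the Cauchy–Schwarz inequality gives the bound.

(ii) Let $\|z\|\le1$, and write $(Gz)_{ij}=s_i+t_j$. The normal equations $X^{\mathrm T}WGz=X^{\mathrm T}z$ give

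$$\|s+Pt\|\le K,\qquad\|t+P's\|\le K,$$

where $P$ and $P'$ take weighted averages along the rows and the columns of the table. Each row of $P$ and $P'$ dominates $K^{-2}$ times the uniform distribution. Both therefore contract the oscillation $\max-\min$ by the factor $1-K^{-2}$.

The larger oscillation $o$ of $s$ and $t$ satisfies $o\le2K+(1-K^{-2})o$, so $o\le2K^3$. Finally,

$$|s_i+t_j|\le|s_i+(Pt)_i|+|t_j-(Pt)_i|\le K+2K^3 .$$

(iii) Let $G_1$ be the corresponding matrix for $X_1$, and put $F=(I-G_1W)X_2$. Block inversion gives

$$G=G_1+F(F^{\mathrm T}WF)^{-1}F^{\mathrm T}.$$

The entries of $F$ are at most $1+K\Lambda_K(X_1)$ in absolute value, and

$$F^{\mathrm T}WF\succeq K^{-1}X_2^{\mathrm T}(I-\Pi_1)X_2\succeq\frac N{K\kappa}I .$$

Every entry of $G-G_1$ is thus at most $dK\kappa\{1+K\Lambda_K(X_1)\}^2/N$ in absolute value. This proves the bound on $\Lambda_K(X)$.

For a coefficient of $X_2$, the vector $b$ is a column of $F(F^{\mathrm T}WF)^{-1}$ with $W=W(\beta_0)$. This gives both upper bounds on $b$. The inner product of $Wb$ with the corresponding column of $X_2$ is one, so $\sum_k|b_k|\ge1/K$. ∎
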